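\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algpseudocode,natbib}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\Rn}{\hat R_{\phi,n}}
\newcommand{\Rs}{R^*_{\phi,n}}
\newcommand{\B}{\mathcal B}
\DeclareMathOperator{\tow}{tow}
\DeclareMathOperator{\sign}{sign}

\title{Boosting with bounded non-convex losses:\\ the critical edge for global convergence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines when boosting with a bounded non-convex loss reaches the global infimum of the empirical risk, and how long that can take. For the Arch Boost framework of Li and Bradic, we compute from the two tails of the loss a \emph{critical edge} $\rho^*$. If the edges of the weak hypotheses are bounded below by a constant larger than $\rho^*$, the algorithm converges globally, at an optimal asymptotic rate. Below $\rho^*$ it can fail, even with an exact weak learner and whatever the step sizes. In particular, the convergence theorem of Li and Bradic is false as stated, but its conclusion holds on every separable sample for the losses with $\rho^*=0$, and some of these are bounded. For the $\gamma$-robust losses, $\rho^*=1/\gamma$. The worst-case total step length needed to fit $n$ observations is exponential in $n$ above this value, a tower of exponentials of height $\Theta(n)$ at it, and infinite below it. For every edge $\rho>0$, each normalized margin ends up at least $\rho$ or at most $-\gamma\rho$, which identifies the observations that the algorithm discards.
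\end{abstract}

\section{Introduction}

Large training sets usually contain some wrong labels and some aberrant covariates. Boosting is sensitive to both, since it concentrates on the observations that it fits worst, and \citet{LS} showed that random label noise can defeat every booster based on a convex potential. A common remedy is a bounded loss, under which the weight of a badly misclassified observation tends to zero. Examples are the sigmoid loss of \citet{Mason}, the Savage loss of \citet{MV}, and the $\gamma$-robust losses of \citet{LB}. However, an algorithm that can give up on an outlier can also give up on an observation that it ought to fit.

For convex losses, convergence of the empirical risk is well understood \citep{ZY,Tel,MRS}; see \citet{Zoz} for recent results on Newton boosting. Much less is known without convexity. \citet{Mason} prove convergence to stationarity. \citet{Soudry} prove global convergence of gradient descent on separable data, but require the derivative of the loss to stay away from zero at $-\infty$, which excludes bounded losses. \citet{NM} boost almost arbitrary losses, under a regularity assumption on the weights along the trajectory that they expect to fail near a local minimum. The closest work to ours is that of \citet{DH}. They give one set of conditions under which a potential has the PAC boosting property and another under which it does not. The latter compares the weights at the margins $-2v$ and $v$. The idea of comparing the two tails at proportional margins is theirs.

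Our starting point is Theorem 1 of \citet{LB}, cited throughout in its arXiv version. Its part (iv) asserts that Arch Boost reaches the infimum of the empirical risk, provided that the iterates stay close to some minimizing sequence. This hypothesis is hard to check, and no rate is given. It also turns out to be insufficient. What, then, decides whether the algorithm converges globally, and how fast?

We show that the answer depends on the edge $\rho$ of the weak hypotheses and on the number
\[
\rho^*(\phi)=\sup\Big\{r\in(0,1]:\ \sup_{v\ge0}\frac{\phi'(-v)}{\phi'(rv)}<\infty\Big\},\qquad \sup\emptyset=0 .
\]
Global convergence holds when $\rho>\rho^*$ and can fail when $\rho<\rho^*$. No reference sequence is needed. For the $\gamma$-robust losses we also settle the case $\rho=\rho^*$, and we prove upper and lower bounds of the same type on the time to convergence. These bounds rest on a new inequality: the total weight is at least a periodic function of the total loss. The sample therefore behaves like an integer number of lost observations together with one observation whose margin grows at speed at least $\rho$. That margin is a non-convex version of the smooth margin of \citet{RSD}.

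Section~\ref{s:arch} recalls the algorithm and Section~\ref{s:loss} describes the losses. Section~\ref{s:theory} contains the results: global convergence in Section~\ref{s:conv}, the time to convergence in Section~\ref{s:time}, the discarded observations in Section~\ref{s:rob}, and generalization in Section~\ref{s:stat}. Section~\ref{s:disc} is a short discussion. All proofs are in the Appendix.

\section{Arch Boost}\label{s:arch}

Let $(X_i,Y_i)\in\mathcal X\times\{-1,1\}$, $i=1,\dots,n$, be a sample and let $\phi$ be a decreasing loss. We write
\[
w=-\phi',\qquad \Rn(F)=\frac1n\sum_{i=1}^n\phi(Y_iF(X_i)),
\]
and denote by $\Rs$ the infimum of $\Rn$ over the linear span of the weak hypotheses.

The weak learner chooses from a family $\Pi$ of finite partitions of $\mathcal X$, for example trees of a given size. It uses an \emph{impurity} $I$: a continuous concave function on $[0,1]$, symmetric about $1/2$, with $I(0)=0$, $I(1/2)=1$ and $I<1$ elsewhere. The Gini index, the entropy and the misclassification error are examples. A \emph{leaf rule} is a nondecreasing function $\theta$ on $[0,1]$, finite on $(0,1)$ and positive on $(1/2,1]$, with $\theta(1-p)=-\theta(p)$. The ARB-$\gamma$ algorithms of \citet{LB} use $\theta(p)=\log(p/(1-p))$ or a bounded modification of it. The majority vote is $\theta(p)=\sign(2p-1)$.

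\begin{algorithm}[h]
\caption{Arch Boost \citep{LB}}\label{alg}
\begin{algorithmic}
\State Set $F_0=0$.
\For{$t=1,2,\dots$}
\State (a) Let $w_{t,i}\propto w(Y_iF_{t-1}(X_i))$, with $\sum_iw_{t,i}=1$.
\State (b) Choose $\{R^j\}\in\Pi$ to minimize $\sum_jW^jI(p^j)$, where $W^j$ is the weight of $R^j$
\State \hphantom{(b)} and $p^j$ is the weighted fraction of positive labels in it ($1/2$ if it is empty).
\State (c) Set $h_t=\theta(p^j)$ on $R^j$, and $F_t=F_{t-1}+\alpha_th_t$.
\EndFor
\end{algorithmic}
\end{algorithm}

The step sizes $\alpha_t$ are positive, and $S_T=\sum_{t\le T}\alpha_t$ is the \emph{path length}. Our convergence results use only the following weak learning condition.

\begin{definition}
Let $0<\rho<1$. A sequence $F_0=0$, $F_t=F_{t-1}+\alpha_th_t$ is a \emph{$\rho$-run} if, for every $t$,
\[
\max_i|h_t(X_i)|\le1\qquad\text{and}\qquad \hat\mu(h_t,w_t):=\sum_{i=1}^nw_{t,i}Y_ih_t(X_i)\ge\rho .
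\]
We call $\hat\mu(h_t,w_t)$ the \emph{edge} of $h_t$.
\end{definition}

Let $\mathcal H_\Pi$ consist of the functions into $[-1,1]$ that are constant on the cells of some partition in $\Pi$. The sample is \emph{separable with margin} $\rho_0>0$ if a convex combination $f$ of elements of $\mathcal H_\Pi$ satisfies $Y_if(X_i)\ge\rho_0$ for all $i$.

\begin{lemma}\label{l:tree}
If the sample is separable with margin $\rho_0\in(0,1)$ and $|\theta|\le1$, then Algorithm~\ref{alg} produces a $\rho$-run for some $\rho>0$ depending only on $\rho_0$, $I$ and $\theta$. For the misclassification impurity and the majority vote one can take $\rho=\rho_0$.
\end{lemma}

Any bounded leaf rule can be scaled so that $|\theta|\le1$. Separability is automatic for the usual rich classes. In $\R^d$, trees with $d+1$ leaves include the indicators of orthants, and these span all functions on any finite set \citep[cf.][]{Breiman}. Every sample with distinct covariates is then separable, however its labels have been corrupted.

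\section{Loss functions and their critical edge}\label{s:loss}

The first assumption is in force throughout the paper.

\begin{assumption}\label{a:1}
The loss $\phi$ is twice continuously differentiable, $w=-\phi'>0$, and $\phi(+\infty)=0$. Moreover,
\begin{itemize}
\item[(a)] $\pi(v)=w(-v)/(w(v)+w(-v))$ is an increasing bijection from $\R$ to $(0,1)$;
\item[(b)] $|w'|\le\Lambda w$ for some constant $\Lambda$;
\item[(c)] for some $v_0\ge0$, $w$ is monotone on $(-\infty,-v_0]$ and on $[v_0,\infty)$.
\end{itemize}
\end{assumption}

For a decreasing loss, (a) is the defining property of an Arch boosting loss: each conditional risk $q\phi(v)+(1-q)\phi(-v)$, $0<q<1$, has a single critical point, which is its minimum. Conditions (b) and (c) exclude abrupt changes and persistent oscillation of the weights. The next assumption is used for rates and to locate a nonzero threshold exactly.

\begin{assumption}\label{a:2}
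The function $\log w$ is convex or concave on $[v_0,\infty)$.
\end{assumption}

\begin{definition}
The \emph{critical edge} $\rho^*$ of $\phi$ is the supremum of those $r\in(0,1]$ for which $w(-v)/w(rv)$ is bounded on $v\ge0$. It is zero if there is no such $r$.
\end{definition}

Table~\ref{tab} lists examples, all of which satisfy both assumptions. The $\gamma$-robust loss is $(1+e^v)^{-\gamma}$ with $\gamma>1$. We drop the factor $2^\gamma$ used by \citet{LB}, which does not affect the algorithm. Up to a change of scale, $\gamma=2$ is the Savage loss.

\begin{table}[h]
\centering
\caption{Weight functions and critical edges}\label{tab}
\begin{tabular}{llcc}
\toprule
Loss & Weight $w(v)$ & Bounded loss & $\rho^*$\\
\midrule
Exponential & $e^{-v}$ & no & $0$\\
Logistic & $(1+e^v)^{-1}$ & no & $0$\\
$\gamma$-robust & $\gamma e^v(1+e^v)^{-\gamma-1}$ & yes & $1/\gamma$\\
Damped logistic & $(1+v^2)^{-1}(1+e^v)^{-1}$ & yes & $0$\\
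\bottomrule
\end{tabular}
\end{table}

The last loss has $w(-v)/w(v)=e^v$, as the $2$-robust loss does, so the Arch Boost framework assigns it the same log-odds leaf rule. Its weights also vanish at $-\infty$, but more slowly than at $+\infty$.

\section{Theoretical Considerations}\label{s:theory}

\subsection{Numerical convergence}\label{s:conv}

\begin{thm}\label{t:main}
Let $\phi$ satisfy Assumption~\ref{a:1}.
\begin{itemize}
\item[(i)] Suppose that $\sum_t\alpha_t=\infty$ and
\[
\rho_1:=\rho-\limsup_{t\to\infty}\,(e^{\Lambda\alpha_t}-1)>\rho^* .
\]
If $\rho^*=0$ or Assumption~\ref{a:2} holds, then every $\rho$-run on every sample satisfies $\Rn(F_T)\to\Rs=0$.
\item[(ii)] Under the conditions of (i) and Assumption~\ref{a:2},
\[
\Rn(F_T)\le\phi\big((\rho_1-o(1))S_T\big)\qquad(T\to\infty).
\]
\item[(iii)] Let $0<\rho<\rho^*$. For every impurity there is a sample in some $\{-1,0,1\}^D$ with the following properties, where $\Pi$ consists of the partitions by the value of one coordinate. The sample is separable with margin larger than $\rho$, so $\Rs=0$. For every leaf rule and all positive step sizes, Algorithm~\ref{alg} satisfies, at every iteration,
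\[
\hat\mu(h_t,w_t)\ge\rho\max_i|h_t(X_i)|>0\qquad\text{and}\qquad\Rn(F_t)\ge2\phi(0)/n .
\]
\end{itemize}
\end{thm}

If $\alpha_t\to0$, as in Theorem 1(iv) of \citet{LB}, then $\rho_1=\rho$. Parts (i) and (iii) then show that $\rho^*$ is the exact threshold. The rate in (ii) is then optimal, because the run with $Y_ih_t(X_i)=\rho$ has risk $\phi(\rho S_T)$. Square summability of the steps is not required, and a sufficiently small constant step is allowed. For the $\gamma$-robust and damped logistic losses, such a step gives geometric convergence in $T$. In (iii) the steps may depend on the data. The negative condition of \citet{DH} corresponds to $r=1/2$ in the definition of $\rho^*$.

\begin{cor}\label{c:iff}
Fix an impurity, a bounded leaf rule, and steps with $\alpha_t\to0$ and $\sum_t\alpha_t=\infty$. Algorithm~\ref{alg} satisfies $\Rn(F_T)\to\Rs$ for every $\Pi$ and every separable sample if and only if
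\[
\limsup_{v\to\infty}\frac{\phi'(-Kv)}{\phi'(v)}=\infty\qquad\text{for every }K\ge1 .
\]
\end{cor}

For example, Arch Boost with the damped logistic loss and trees with $d+1$ leaves converges globally on every sample with distinct covariates in $\R^d$, although this loss is bounded.

\begin{remark}\label{r:false}
A small extension of the sample in Theorem~\ref{t:main}(iii) satisfies all the hypotheses of Theorem 1(iv) of \citet{LB} and violates its conclusion. This holds for every $\gamma$-robust loss. The verification is in Appendix~\ref{ap:rem}.
\end{remark}

One might hope to replace the edge condition by the requirement that the weak hypotheses span all functions on the sample, which would allow conflicting labels at one covariate. If the weak learner is allowed any relative error at all, this is impossible for every bounded loss.

\begin{prop}\label{p:ties}
Let $\phi$ be bounded and $0<\kappa<1$. There are a sample supported on three points of $\R$, steps with $\sum_t\alpha_t=\infty$ and $\sum_t\alpha_t^2<\infty$, and a run with majority-vote stumps, such that each edge is at least $\kappa$ times the largest attainable one and $\inf_T\Rn(F_T)>\Rs$.
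\end{prop}

\subsection{Time to convergence for the $\gamma$-robust losses}\label{s:time}

The $o(1)$ in Theorem~\ref{t:main}(ii) depends on the run. We now give bounds that are uniform over samples and runs. For the rest of Section~\ref{s:theory}, let $\phi(v)=(1+e^v)^{-\gamma}$ and fix steps with
\begin{equation}\label{e:steps}
\sum_t\alpha_t=\infty,\qquad\sum_t\alpha_t^2<\infty,\qquad\alpha_t\le\frac{\rho}{4\gamma}.
\end{equation}
Let $\tow(0)=1$ and $\tow(j+1)=e^{\tow(j)}$. For $\rho>1/\gamma$ put
\[
\lambda=\lambda(\rho)=\frac{\gamma(1+\rho)}{\gamma\rho-1}.
\]

\begin{thm}\label{t:time}
There are a constant $c>0$ and an integer $C$, depending only on $\gamma$, $\rho$ and the steps, for which the following holds. Define
\[
\begin{array}{c|ccc}
 & \rho<1/\gamma & \rho=1/\gamma & \rho>1/\gamma\\ \hline
\Sigma_n^+ & \infty & \tow(\lceil n/2^{\gamma}\rceil+C) & C\lambda^{n/2^{\gamma}}\\
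\Sigma_n^- & \infty & \tow(\lfloor cn\rfloor) & \lambda^{cn}
\end{array}
\]
\begin{itemize}
\item[(i)] Every $\rho$-run on every sample of size $n$ satisfies, whenever $S_T\ge\Sigma_n^+$,
\[
\Rn(F_T)\le\frac1n\,\phi\big(\rho(S_T-\Sigma_n^+)\big),\qquad\text{and hence}\qquad\min_iY_iF_T(X_i)\ge\rho(S_T-\Sigma_n^+).
\]
\item[(ii)] On every sample of size $n\ge C$ with distinct covariates, some $\rho$-run misclassifies at least $cn$ observations at every iteration $T\ge1$ with $S_T\le\Sigma_n^-$. For $\rho>1/\gamma$ its weak hypotheses can be taken $\{-1,1\}$-valued.
\end{itemize}
In particular, all $\rho$-runs converge globally if and only if $\rho\ge1/\gamma$.
\end{thm}

For ARB-2 with binary weak hypotheses, the threshold is a weighted error of exactly $25\%$. Even a guaranteed weighted error of $0.1\%$ leaves an exponential worst case, whereas AdaBoost fits the sample in $O(\rho^{-2}\log n)$ rounds \citep{FS}.

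The proof explains the constant $\lambda$. Each unit decrease of the total loss $n\Rn$ multiplies the path length by at most $\lambda$, up to an additive constant. Conversely, for every $\lambda'\in(1,\lambda)$, the construction for (ii) repairs a linear number of observations one at a time, at path lengths that grow by a factor of about $\lambda'$. At the critical edge, this multiplication becomes exponentiation.

\subsection{Robustness}\label{s:rob}

Below the critical edge the algorithm may discard observations for ever. The next result shows that discarded and retained observations are then separated by a wide gap.

\begin{thm}\label{t:gap}
For every $\rho\in(0,1)$ and every $\rho$-run there are a set $\B$ of fewer than $n/2^\gamma$ observations and a constant $A$ such that, for all $T$,
\[
Y_iF_T(X_i)\ge\rho S_T-A\quad(i\notin\B),\qquad\qquad Y_iF_T(X_i)\le-\gamma\rho S_T+A\quad(i\in\B).
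\]
Moreover, $\Rn(F_T)=|\B|/n+O(e^{-\gamma\rho S_T})$. For $\rho<1/\gamma$, neither of the slopes $\rho$ and $\gamma\rho$ can be increased.
\end{thm}

Suppose that the weak hypotheses are binary, and weight the rounds by their step sizes. In the limit, a discarded observation is misclassified in a fraction at least $(1+\gamma\rho)/2$ of the rounds, and a retained one in a fraction at most $(1-\rho)/2$. \citet{LB} proposed, on experimental grounds, to flag outliers by counting such misclassifications. Theorem~\ref{t:gap} shows that the weighted count eventually recovers $\B$ exactly. It does not assert that $\B$ is the set of corrupted observations.

\subsection{Statistical consistency under weak learning}\label{s:stat}

Let the sample be i.i.d., and let the $h_t$ belong to a fixed class $\mathcal H$ of functions into $[-1,1]$. Let $\mathfrak R_n=\mathbb E\sup_{h\in\mathcal H}n^{-1}\sum_i\xi_ih(X_i)$, where the $\xi_i$ are independent random signs, and let $L(F)=\mathbb P(YF(X)\le0)$.

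\begin{cor}\label{c:gen}
Fix $\rho$ and $\delta\in(0,1)$, and put $\Delta_n=4\mathfrak R_n/\rho+\sqrt{\log(1/\delta)/(2n)}$. With probability at least $1-\delta$, every $\rho$-run satisfies
\[
L(F_T)\le\Delta_n\quad\text{whenever }S_T\ge2\Sigma_n^+,\qquad\text{and}\qquad\limsup_{T\to\infty}L(F_T)\le|\B|/n+\Delta_n .
\]
\end{cor}

For a VC class, $\mathfrak R_n=O(n^{-1/2})$. A weak learner with edge at least $1/\gamma$ therefore makes ARB-$\gamma$ consistent if it is run long enough. The consistency proof of \citet{LB} stops after $n^{1-\varepsilon}$ rounds and relies on a rate of numerical convergence that does not depend on $n$. By Theorem~\ref{t:time}(ii), no edge $\rho<1$ guarantees such a rate.

\section{Discussion}\label{s:disc}

The index $\gamma$ has an exact meaning for the algorithm: $1/\gamma$ is the smallest edge that prevents it from discarding an observation for ever. Global convergence at every positive edge is compatible with a bounded loss, provided that the left tail of the weights is heavy enough compared with the right tail. Fast convergence can be restored by letting $\gamma$ grow with $n$. If $\gamma\ge2\log_2n$ and $\alpha_t=\rho/(8\gamma)$, the initial total loss is below $\phi(-1)$, and \eqref{e:virtual} below shows that every $\rho$-run fits the sample within $\lceil16\gamma/\rho^2\rceil$ rounds.

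Theorem~\ref{t:main}(iii) uses an exact weak learner, while Theorem~\ref{t:time}(ii) concerns the worst weak learner with a given edge. We have not determined the worst-case time for exactly optimized trees, or the best constant $c$ in Theorem~\ref{t:time}.

\appendix
\section{Proofs}

We write $m_{i,t}=Y_iF_t(X_i)$, $W_t=n^{-1}\sum_iw(m_{i,t})$ and $\varepsilon_t=e^{\Lambda\alpha_t}-1$. In a $\rho$-run, $|m_{i,t}-m_{i,t-1}|\le\alpha_t$ and $|m_{i,t}|\le S_t$. Since $w$ is integrable at $+\infty$, it is nonincreasing on $[v_0,\infty)$ and tends to zero. In particular, $\phi$ is convex there.

\subsection{Proof of Lemma~\ref{l:tree}}

For a partition, put $e=\sum_jW^j|2p^j-1|$ and call $\sum_jW^j(1-I(p^j))$ its \emph{gain}. Step (b) maximizes the gain. If $e\ge x$, the cells with $|2p^j-1|\ge x/2$ have total weight at least $x/2$.

By separability, some element of $\mathcal H_\Pi$ has edge at least $\rho_0$, so some partition has $e\ge\rho_0$. Its gain is at least $x_1=\frac{\rho_0}2\big(1-I(\frac12+\frac{\rho_0}4)\big)>0$. Concavity gives $1-I(p)\le|2p-1|$, so the chosen partition has $e\ge x_1$. Hence
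\[
\hat\mu(h_t,w_t)=\sum_jW^j(2p^j-1)\theta(p^j)\ge\frac{x_1^2}4\,\theta\Big(\frac12+\frac{x_1}4\Big)>0 .
\]
For the misclassification impurity and the majority vote, the gain and the edge both equal $e$. \qed

\subsection{Two auxiliary lemmas}

By Assumption~\ref{a:1}(b), for all $m\in\R$ and $|u|\le\alpha_t$,
\begin{equation}\label{e:taylor}
|\phi(m+u)-\phi(m)+w(m)u|\le\varepsilon_t\alpha_tw(m).
\end{equation}
Summing over the sample, every $\rho$-run satisfies
\begin{equation}\label{e:descent}
\Rn(F_t)\le\Rn(F_{t-1})-(\rho-\varepsilon_t)\alpha_tW_{t-1}.
\end{equation}

\begin{lemma}\label{l:dich}
In a $\rho$-run with $\sum_t\alpha_t=\infty$ and $\limsup_t\varepsilon_t<\rho$, each margin tends to $+\infty$ or to $-\infty$. The second case requires $\phi$ to be bounded.
\end{lemma}

\begin{proof}
By \eqref{e:descent}, $\sum_t\alpha_tW_{t-1}<\infty$. By \eqref{e:taylor}, $|\phi(m_{i,t})-\phi(m_{i,t-1})|\le(1+\varepsilon_t)n\alpha_tW_{t-1}$. Thus $\phi(m_{i,t})$ has a finite limit, and $m_{i,t}$ converges in $[-\infty,\infty]$. A finite limit of $m_{i,t}$ would keep $W_t$ away from zero, contradicting $\sum_t\alpha_t=\infty$.
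\end{proof}

We denote by $\B$ the set of observations whose margins tend to $-\infty$.

\begin{lemma}\label{l:jensen}
Let $\nu=1/n$, or, under Assumption~\ref{a:2}, let $\nu\in(0,1)$ be arbitrary. There is $v_1\ge v_0$ such that, for all $u_1,\dots,u_n\ge v_1$ and all $z$,
\[
\phi(z)\le\frac1n\sum_i\phi(u_i)\quad\Longrightarrow\quad\frac1n\sum_iw(u_i)\ge\nu w(z).
\]
\end{lemma}

\begin{proof}
The premise gives $z\ge\min_iu_i$, which proves the case $\nu=1/n$. Let $\psi=w\circ\phi^{-1}$ on $(0,\phi(v_0)]$. It is nondecreasing, $\psi(0+)=0$, and $\psi'(\phi(v))=-w'(v)/w(v)$. If $\log w$ is convex, then $\psi$ is convex, and Jensen's inequality gives the claim with $\nu=1$. If $\log w$ is concave, then $-w'/w$ increases to a limit $l\le\Lambda$, which is positive because $w\to0$. Then $w(v)/\phi(v)\to l$, and the claim holds for large $v_1$.
\end{proof}

\subsection{Proof of Theorem~\ref{t:main}}

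\paragraph{Part (i).}
Choose $\nu$ as in Lemma~\ref{l:jensen} with $\nu\rho_1>\rho^*$. This is possible under either hypothesis. Then choose $r$ and $\delta>0$ with
\[
\rho^*<r<r':=\frac{\nu(\rho_1-2\delta)}{1+\delta}.
\]
By Lemma~\ref{l:dich} it suffices to show that $\B$ is empty. Suppose that it is not. Then $\phi$ is bounded, so $w$ is integrable and hence nondecreasing on $(-\infty,-v_0]$. Fix $t_0$ such that, for $t\ge t_0$,
\[
\rho-\varepsilon_t\ge\rho_1-\delta,\qquad m_{i,t}\ge v_1\ \ (i\notin\B),\qquad m_{i,t}\le-v_0\ \ (i\in\B).
\]
Since $r>\rho^*$, there are arbitrarily large $v$ with $w(-v/r)\ge(n/\delta)w(v)$. Take such a $v>\max(v_1,rS_{t_0})$. Put $u_{i,t}=\min(m_{i,t},v)$ for $i\notin\B$ and $u_{i,t}=v$ for $i\in\B$, and define the truncated potential
\[
E_t=\frac1n\sum_{i=1}^n\big(\phi(u_{i,t})-\phi(v)\big)+\frac1n\sum_{i\in\B}\big(\phi(m_{i,t})-\phi(-v/r)\big).
\]
We show that $E_t$ stays positive up to path length $v/r$, and then that it decreases too quickly for this.

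Let $\tau$ be the first $t\ge t_0$ at which all margins in $\B$ are below $-v/r$. It is finite, and $E_\tau>0$. For $t_0\le t<\tau$ some margin lies in $[-v/r,-v_0]$, so
\begin{equation}\label{e:floor}
W_t\ge w(-v/r)/n\ge w(v)/\delta .
\end{equation}
The function $m\mapsto\phi(\min(m,v))-\phi(m)$ is $w(v)$-Lipschitz. Hence $E_t-\Rn(F_t)$ changes by at most $\alpha_tw(v)$ in round $t$. By \eqref{e:descent} and \eqref{e:floor},
\begin{equation}\label{e:E}
E_t\le E_{t-1}-(\rho_1-2\delta)\alpha_tW_{t-1}\qquad(t_0<t\le\tau).
\end{equation}
In particular $E_t\ge E_\tau>0$ for $t_0\le t\le\tau$.

Let $t_1$ be the last $t$ with $S_t\le v/r$. For $t_0\le t\le t_1$ all margins are at least $-v/r$. Therefore $t_1<\tau$, and the second sum in $E_t$ is nonpositive. Thus
\[
\phi(v)<\phi(v)+E_t\le\frac1n\sum_i\phi(u_{i,t}),
\]
and $\phi(z_t)=\phi(v)+E_t$ defines a number $z_t\in[v_1,v)$. By Lemma~\ref{l:jensen} and \eqref{e:floor},
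\[
\nu w(z_t)\le\frac1n\sum_iw(u_{i,t})\le W_t+w(v)\le(1+\delta)W_t .
\]
Convexity of $\phi$ on $[v_0,\infty)$ and \eqref{e:E} now give, for $t_0<t\le t_1$,
\[
w(z_{t-1})(z_t-z_{t-1})\ge\phi(z_{t-1})-\phi(z_t)\ge r'\alpha_tw(z_{t-1}).
\]
Dividing by $w(z_{t-1})$ and summing,
\[
v>z_{t_1}-z_{t_0}\ge r'\big(v/r-\sup_t\alpha_t-S_{t_0}\big).
\]
This is false for large $v$, because $r'>r$.

\paragraph{Part (ii).}
All margins now tend to $+\infty$. Define $z_t$ by $\phi(z_t)=\Rn(F_t)$, and fix $\nu\in(0,1)$ and $\delta\in(0,\rho_1)$. By \eqref{e:descent}, Lemma~\ref{l:jensen} and convexity, $z_t-z_{t-1}\ge\nu(\rho_1-\delta)\alpha_t$ for all large $t$. Hence $\liminf_Tz_T/S_T\ge\rho_1$.

\paragraph{Part (iii).}
Choose $r\in(\rho,1]$ for which $w(-u)/w(ru)$ is bounded on $u\ge0$. Since $w$ is positive, continuous and eventually nonincreasing, there is a constant $K$ with
\begin{equation}\label{e:tail}
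w(-u)\le Kw(m)\qquad\text{whenever }0\le m\le ru .
\end{equation}
Choose integers $1\le k<d$ and $N\ge2$ with $k/d\le r$ and $(1-1/N)k/d>\rho$.

There are $d$ \emph{primary} coordinates $j\in\mathbb Z_d$ and $dN$ \emph{secondary} coordinates $(j,l)$, $1\le l\le N$. For $i\in\mathbb Z_d$ and $1\le s\le N$ define an \emph{ordinary} vector $x^{i,s}$, and define one \emph{exceptional} vector $x^*$, by
\[
x^{i,s}_j=\mathbf 1\{j-i\in\{1,\dots,k\}\},\qquad x^{i,s}_{j,l}=x^{i,s}_j\,\mathbf 1\{l\ne s\},\qquad x^*_j=-1,\qquad x^*_{j,l}=1 .
\]
The sample contains the pair of observations $(x,+1),(-x,-1)$, repeated $M$ times for each ordinary $x$ and once for $x=x^*$. The average of the secondary coordinates separates it with margin $(1-1/N)k/d>\rho$.

We show by induction that, if $M$ is large, then $F_t(x)=\sum_j\beta_jx_j$ involves only primary coordinates and has all $\beta_j\ge0$. This is true for $t=0$. Suppose that it holds at some iteration, and put $u=\sum_j\beta_j$. The exceptional observations have margin $-u$. The margin $m_i$ of $x^{i,s}$ is nonnegative and does not depend on $s$, and the average of the $m_i$ is $ku/d\le ru$. Put
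\[
b=w(-u),\qquad a_j=MN\sum_{i:\,j-i\in\{1,\dots,k\}}w(m_i),\qquad a=\max_ja_j .
\]
Applying \eqref{e:tail} to the smallest $m_i$ gives $b\le Ka/(MN)$. Thus $b/a=o(1)$, where here and below $o(1)$ refers to $M\to\infty$, uniformly in $\beta$.

In every partition in $\Pi$, the cell where the coordinate vanishes has $p=1/2$, and the other two cells are mirror images. Up to a common factor, the gains of the coordinates $j$ and $(j,l)$ are respectively
\[
(a_j+b)\Big(1-I\Big(\frac{a_j}{a_j+b}\Big)\Big)\qquad\text{and}\qquad\Big(1-\frac1N\Big)a_j+b .
\]
The best primary gain is at least $(1-o(1))a$, and every secondary gain is at most $(1-1/N+o(1))a$. So, for large $M$, the learner chooses a primary coordinate $j$. Since its gain is at most $a_j+b$, we have $a_j\ge(1-o(1))a$. The weak hypothesis is $\theta(p)x_j$ with $p=a_j/(a_j+b)\in[3/4,1)$, which completes the induction.

Finally, $MN\sum_iw(m_i)=k^{-1}\sum_ja_j\le da/k$. The edge of the chosen $x_j$ is therefore at least $(a_j-b)/(da/k+b)\ge k/d-o(1)>\rho$. The two exceptional observations always have nonpositive margin, so $\Rn(F_t)\ge2\phi(0)/n$. \qed

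\subsection{Proofs of Corollary~\ref{c:iff} and Remark~\ref{r:false}}\label{ap:rem}

The condition in the corollary says that $\rho^*=0$. It is sufficient by Lemma~\ref{l:tree} and Theorem~\ref{t:main}(i), and necessary by Theorem~\ref{t:main}(iii).

We turn to the remark. Theorem 1(iv) of \citet{LB} assumes an Arch boosting loss with Lipschitz derivative, a bounded strictly increasing $\theta$, and $\hat\mu(h_t,w_t)\to0$. It further assumes a minimizing sequence $\bar f_t$ with
\[
\|\bar f_t-F_t\|_1=o(\log t),\qquad\|\bar f_t-F_t\|_2^2\le t^{-c_t}\|\bar f_t-F_t\|_1^2,
\]
where $c_t\in(0,1)$ tends to zero. As in its proof, these are the $\ell_1$ and $\ell_2$ norms of the coefficients. The steps must satisfy $\sum\alpha_t=\infty$, $\sum\alpha_t^2<\infty$ and $\sum\alpha_{t+1}\xi_tt^{-c_t}\log t<\infty$ for a positive sequence $\xi_t\to0$.

Take a $\gamma$-robust loss, any bounded strictly increasing leaf rule, and the sample of Theorem~\ref{t:main}(iii). Let $\alpha_t=1/((t+1)\log(t+1))$ and $\xi_t=1/t$. The conditions on the steps hold for any $c_t>0$. After the factors $\theta(p)\in[\theta(3/4),\theta(1)]$ are absorbed into the steps, Lemma~\ref{l:dich} applies, so all unnormalized weights tend to zero.

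Now add the observations $(0,+1)$ and $(0,-1)$. They lie in the balanced cell of every partition, so the iterates do not change. They carry asymptotically all of the normalized weight, and $h_t(0)=0$, so $\hat\mu(h_t,w_t)\to0$. Let $\bar f_t$ be $S_t$ times the average of the secondary coordinates. This sequence is minimizing, since $\phi(v)+\phi(-v)$ is smallest at $v=0$. Also $\|\bar f_t-F_t\|_1=O(S_t)=O(\log\log t)$. The difference has at least two nonzero coefficients, so its $\ell_2$ norm is strictly smaller than its $\ell_1$ norm, and the second inequality holds with a sufficiently small $c_t\in(0,1/t)$. All the hypotheses hold, yet $\Rn(F_t)\ge\Rs+2\phi(0)/n$ for every $t$. \qed

\subsection{Proof of Proposition~\ref{p:ties}}

The function $\pi$ is continuously differentiable and strictly increasing. Hence there is $v^*>0$ such that $\pi'(v^*)>0$ and $q=\pi(v^*)$ is rational. The function
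\[
g(u)=qw(u)-(1-q)w(-u)=(w(u)+w(-u))(q-\pi(u))
\]
has the sign of $v^*-u$, and $|g(u)|\ge c|u-v^*|$ on $[0,2v^*]$ for some $c>0$. Place $N$ observations at $x=1$, a fraction $q$ of them positive. Place $N$ at $x=-1$, a fraction $q$ of them negative. Place one positive observation at $x=0$.

Since $\phi$ is bounded, $w$ is integrable and bounded. Define recursively
\[
a_0=v^*,\qquad a_t=v^*\,\frac{w(-S_{t-1})}{\sup w},\qquad\alpha_t=a_{t-1}+a_t\le2v^* .
\]
By Assumption~\ref{a:1}(b), both $a_{t-1}$ and $\alpha_t$ are within constant factors of $w(-s)$ for all $s\in[S_{t-1},S_t]$. Hence $\sum\alpha_t^2\le C\int_0^\infty w(-s)\,ds<\infty$. Also $S_t\to\infty$, since otherwise $\alpha_t$ would stay away from zero.

Use the stumps $h_t(0)=-1$, $h_t(\pm1)=\pm(-1)^{t-1}$. Then $F_t(0)=-S_t$ and $F_t(\pm1)=\pm u_t$, where $u_t=v^*-(-1)^ta_t\in[0,2v^*]$. In round $t$, the sums of $Y_iw(m_{i,t-1})$ at the points $1,-1,0$ are
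\[
Ng(u_{t-1}),\qquad-Ng(u_{t-1}),\qquad w(-S_{t-1}).
\]
The first two have the signs of $h_t(1)$ and $h_t(-1)$, and absolute value at least $cNa_{t-1}\ge c'Nw(-S_{t-1})$. Here $c'$ does not depend on $N$ or $t$. For large $N$, $h_t$ is therefore the majority vote on its two cells, and its edge is at least $(2c'N-1)/(2c'N+1)\ge\kappa$ times that of any function into $[-1,1]$. Stumps span all functions on the three points, so $\Rn(F_t)-\Rs\ge\phi(-S_t)/n\ge\phi(0)/n$. \qed

\subsection{Proof of Theorem~\ref{t:time}}

Here $\phi(v)=(1+e^v)^{-\gamma}$ and we may take $\Lambda=\gamma$. By \eqref{e:steps}, $\varepsilon_t\le2\gamma\alpha_t\le\rho/2$ and $\sum_t\alpha_t\varepsilon_t<\infty$. The positive constants $c,C$ may change from line to line, and never depend on $n$ or on the sample. We use
\begin{equation}\label{e:est}
2^{-\gamma-1}\le\frac{w(v)}{\gamma e^{\min(v,-\gamma v)}}\le1,\qquad\phi(v)\le e^{-\gamma v},\qquad1-\phi(v)\le\gamma e^v .
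\end{equation}

\begin{lemma}\label{l:per}
There are $c_0,z_*>0$, depending only on $\gamma$, with the following property. Let $m_1,\dots,m_n\in[-S,S]$, $\Phi=\sum_i\phi(m_i)$ and $V=\sum_iw(m_i)$.
\begin{itemize}
\item[(a)] If $\Phi=k+\phi(z)$ for an integer $k\ge0$, then $V\ge w(z)$.
\item[(b)] If $\Phi\ge1/2$, then $V\ge c_0e^{-S}$.
\item[(c)] If $\Phi=k+\phi(z)$ for an integer $k\ge1$ and $z\ge z_*$, then $V\ge w(z)+c_0e^{-S}$.
\end{itemize}
\end{lemma}

\begin{proof}
We have $w=\psi\circ\phi$, where $\psi(x)=\gamma x(1-x^{1/\gamma})$ is concave on $[0,1]$ and vanishes at both ends. Extend $\psi$ to $\R$ with period one. The extension is subadditive. Indeed, let $x,y\in[0,1]$. If $x+y\le1$, then $\psi(x+y)\le\psi(x)+\psi(y)$ by concavity. If $x+y>1$, apply the same fact to $\psi(1-\cdot)$ at $1-x$ and $1-y$. Hence $V\ge\psi(\Phi)$, which is (a).

Choose $b_0\in(0,1/4)$ so that $\psi$ increases on $[0,2b_0]$, and put $c_1=\psi(1-b_0)/4$. Choose $z_*>0$ so that $\phi(z)\le b_0$ and $w(z)\le c_1$ for $z\ge z_*$.

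If $\phi(m_i)\le1-b_0$ for all $i$, concavity gives $V\ge\psi(1-b_0)\Phi$. This is at least $2c_1$ when $\Phi\ge1/2$, which proves (b) and (c) in this case. Otherwise $\phi(m_j)=1-b$ for some $j$ and some $b<b_0$. Then $-S\le m_j<0$, so $w(m_j)\ge\gamma2^{-\gamma-1}e^{-S}$, which proves (b). In the setting of (c), the remaining losses sum to $k-1+\phi(z)+b$. The remaining weights therefore sum to at least $\psi(\phi(z)+b)\ge w(z)$.
\end{proof}

\paragraph{Part (i).}
Let $\rho\ge1/\gamma$, and put $\Phi_t=n\Rn(F_t)$ and $V_t=nW_t$. By \eqref{e:descent}, $\Phi_t$ is strictly decreasing. We first follow it between consecutive integers, and then bound the time it needs to cross one.

\emph{Between integers.} Suppose that $\Phi_{t-1}=k+\phi(z_{t-1})$ and $\Phi_t=k+\phi(z_t)$ with the same integer $k$. For $0<r\le1$,
\begin{equation}\label{e:virtual}
\Phi_{t-1}-\Phi_t\ge r\alpha_tw(z_{t-1})\quad\Longrightarrow\quad z_t-z_{t-1}\ge(r-\varepsilon_t)\alpha_t .
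\end{equation}
This is clear if $z_t-z_{t-1}\ge\alpha_t$, and otherwise follows from \eqref{e:taylor}. By \eqref{e:descent} and Lemma~\ref{l:per}(a), the premise holds with $r=\rho-\varepsilon_t$. Summing, we find for all integers $k\ge0$ and all $T\ge t$ that
\begin{equation}\label{e:move}
\Phi_t\le k+\phi(z)\quad\Longrightarrow\quad\Phi_T\le k+\phi\big(z+\rho(S_T-S_t)-C\big).
\end{equation}
(If $\Phi_T\le k$ there is nothing to prove.) Both \eqref{e:virtual} and \eqref{e:move} are valid for every $\rho>0$.

Let $\sigma_k$ be the path length at the first iteration with $\Phi_t\le k+\phi(z_*)$. Since $\Phi_0=n/2^\gamma$, we have $\sigma_{k_0}=0$ for $k_0=\lceil n/2^\gamma\rceil$. We bound $\sigma_{k-1}$ in terms of $\sigma_k$, for $k\ge1$.

\emph{Crossing the integer $k$.} Let $c_2=\min(1/4,\rho c_0/(4e))$, and suppose that
\begin{equation}\label{e:close}
\Phi_t\le k+c_2e^{-S_t}.
\end{equation}
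Let $t'$ be the first iteration with $S_{t'}\ge S_t+1$. By \eqref{e:descent} and Lemma~\ref{l:per}(b), either $\Phi_{t'}<1/2$ or $\Phi_t-\Phi_{t'}\ge\frac\rho2c_0e^{-S_t-1}\ge2c_2e^{-S_t}$. In both cases, by \eqref{e:est},
\[
\Phi_{t'}\le k-c_2e^{-S_t}\le k-1+\phi(-S_t-C).
\]
By \eqref{e:move}, it follows that
\begin{equation}\label{e:cross}
\sigma_{k-1}\le(1+1/\rho)S_t+C .
\end{equation}

\emph{Reaching \eqref{e:close} when $\gamma\rho>1$.} For $S_t\ge\sigma_k$, \eqref{e:move} and \eqref{e:est} give $\Phi_t\le k+Ce^{-\gamma\rho(S_t-\sigma_k)}$. So \eqref{e:close} holds as soon as $(\gamma\rho-1)S_t\ge\gamma\rho\sigma_k+C$. Applying \eqref{e:cross} at the first such $t$ gives
\[
\sigma_{k-1}\le\lambda\sigma_k+C,\qquad\text{and hence}\qquad\sigma_0\le C\lambda^{n/2^\gamma}.
\]

\emph{Reaching \eqref{e:close} when $\gamma\rho=1$.} Consider the iterations with $S_t\ge\sigma_k$ and $\Phi_t>k$, and write $\Phi_t=k+\phi(z_t)$, so that $z_t\ge z_*$. By \eqref{e:move} and \eqref{e:est}, $w(z_t)\le Ce^{\sigma_k-S_t}$. Lemma~\ref{l:per}(c) then gives $V_t\ge(1+ce^{-\sigma_k})w(z_t)$, where we may assume $c\le1$ and $\rho(1+c)\le1$. Summing \eqref{e:virtual} with $r=(\rho-\varepsilon_t)(1+ce^{-\sigma_k})$, we obtain
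\[
\gamma z_t-S_t\ge ce^{-\sigma_k}(S_t-\sigma_k)-\sigma_k-C .
\]
Since $\phi(z_t)\le e^{-\gamma z_t}$, condition \eqref{e:close} holds as soon as $S_t\ge Ce^{2\sigma_k}$. It also holds trivially if $\Phi_t\le k$. By \eqref{e:cross}, $\sigma_{k-1}\le Ce^{2\sigma_k}$. For a large constant $C'$, the numbers $y_k=3\sigma_k+C'$ satisfy $y_{k-1}\le e^{y_k}$. Hence $\sigma_0\le\tow(k_0+C)$ for an integer $C$.

In both cases, \eqref{e:move} with $k=0$ gives $\Phi_T\le\phi(\rho(S_T-\sigma_0)-C)$ whenever $S_T\ge\sigma_0$. This is the claim, after enlarging the constant in $\Sigma_n^+$.

\paragraph{Part (ii).}
The covariates are distinct, so we may prescribe the \emph{speeds} $Y_ih_t(X_i)\in[-1,1]$ freely. In each round, some observations \emph{rise} with a common speed $r\in(\rho,1]$ and the others \emph{fall}. Let $q$ be the total weight of the falling observations divided by that of the rising ones. The edge is at least $(r-q)/(1+q)\ge r-2q$, so it suffices to ensure
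\begin{equation}\label{e:q}
q\le(r-\rho)/2 .
\end{equation}
Below, $S$ is the path length at the start of a round, and a \emph{grid point} is one of the numbers $S_t$. Consecutive grid points differ by less than one. Let $k=\lfloor\eta n\rfloor$, where the small constant $\eta\in(0,1/6)$ is chosen last.

\emph{The case $\rho<1/\gamma$.} Fix $r\in(\rho,1/\gamma]$. Let $k$ observations have speed $-\gamma r$ and the others speed $r$ in every round. By \eqref{e:est}, $w(-\gamma rS)\le Cw(rS)$, so $q\le C\eta$. Thus \eqref{e:q} holds for small $\eta$, and $k$ observations are misclassified for ever.

\emph{A relay.} For $\rho\ge1/\gamma$, the weight of a rising observation eventually becomes too small, so we release new ones in turn. Split the sample into groups $G_1,\dots,G_k$ with $|G_j|=\lceil k2^{-j}\rceil$, a group $G_\infty$ of size $k$, and a remainder $G_0$ of size at least $n-3k\ge n/2$. We shall choose grid points $s_1<\dots<s_k$. The group $G_0$ always rises. The group $G_j$ has speed $-1$ while $S<s_j$ and rises afterwards. The group $G_\infty$ has speed $-1$ while $S<s_k$. From $s_k$ on, all speeds are $1$, so \eqref{e:q} needs checking only for $S<s_k$. The $k$ observations of $G_\infty$ are misclassified whenever $0<S_T\le s_k$.

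At most $3k$ observations are falling, all with margin $-S$. If $G_j$, $j\ge1$, is rising and has margin $m$, then \eqref{e:est} gives
\begin{equation}\label{e:lead}
q\le C2^je^{-\ell_j},\qquad\text{where }\ell_j=S+\min(m,-\gamma m).
\end{equation}
For $S\le2s_1+1$ all margins are bounded in terms of $s_1$, and the weight of $G_0$ gives $q\le C(s_1)\eta$. In both constructions below, $r-\rho$ is bounded below on this initial stretch by a positive constant that does not depend on $n$. So \eqref{e:q} holds there once $s_1$ is fixed and $\eta$ is small.

\emph{The case $\rho>1/\gamma$.} Use a constant speed $r\in(\rho,1]$. Fix $\lambda'\in(1,\lambda(r))$ and $\delta\in(0,1)$ with $(1+\delta)^2\lambda'<\lambda(r)$. Let $s_1\ge1/\delta$ be a large grid point, and let $s_{j+1}$ be the first grid point that is at least $\lambda's_j$. Then $s_{j+1}\le(1+\delta)\lambda's_j$. For $(1+\delta)s_j\le S\le(1+\delta)s_{j+1}$, the margin of $G_j$ is $-s_j+r(S-s_j)$, so
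\[
\ell_j=\min\big\{(1+r)(S-s_j),\ (\gamma r-1)(\lambda(r)s_j-S)\big\}\ge cs_j\ge cs_1(\lambda')^{j-1},
\]
where $c$ does not depend on $s_1$. If $s_1$ is large, \eqref{e:lead} gives \eqref{e:q} for all $j$ at once. These intervals and the initial stretch cover $[0,s_k)$, and $s_k\ge(\lambda')^{k-1}$. The choice $r=1$ gives binary weak hypotheses. Taking $r$ near $\rho$ allows any $\lambda'<\lambda(\rho)$.

\emph{The case $\rho=1/\gamma$.} Let $s_1$ be a large grid point. Let $s_j'$ be the first grid point that is at least $2s_j$, and $s_{j+1}$ the first that is at least $e^{s_j}$. The rising speed is $\rho+e^{-s_j}$ for $S\in[s_j',s_{j+1})$, and $1$ at all other times.

For grid points $S\in[s_j,s_j')$, the margin of $G_j$ is $S-2s_j<0$, so $\ell_j=2(S-s_j)$. At $s_j'$ this margin lies in $[0,1]$, so $\ell_j\ge2s_j-\gamma$. The interval $[s_j',s_{j+1}]$ has length at most $e^{s_j}$, and on it $\ell_j$ decreases at rate $\gamma e^{-s_j}$. Hence $\ell_j\ge2s_j-2\gamma$ there. For large $s_1$, \eqref{e:lead} gives $q\le e^{-s_j}/2$, which is \eqref{e:q}.

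It remains to treat $[s_{j+1},s_{j+1}')$, where the speed is $1$. If $S\le s_{j+1}+s_j/\gamma$, then $\ell_j\ge s_j-2\gamma$. Otherwise $\ell_{j+1}\ge2s_j/\gamma$. In either case \eqref{e:lead} gives $q\le(1-\rho)/2$ for all $j$, if $s_1$ is large. Finally, $s_k\ge\tow(k-1)$. \qed

\subsection{Proof of Theorem~\ref{t:gap}}

By Lemma~\ref{l:dich}, $\Phi_t$ decreases strictly from $n/2^\gamma$ to $k=|\B|$. By \eqref{e:move} and \eqref{e:est}, $\Phi_T-k=O(e^{-\gamma\rho S_T})$. In the rounds that start at a path length in $[S_T,S_T+1)$, the total weight is at least $e^{-\gamma}V_T$, by Assumption~\ref{a:1}(b). So \eqref{e:descent} gives $\Phi_T-k\ge\frac\rho2e^{-\gamma}V_T$. Hence $w(m_{i,T})=O(e^{-\gamma\rho S_T})$ for every $i$. By \eqref{e:est},
\[
\min(m_{i,T},-\gamma m_{i,T})\le-\gamma\rho S_T+O(1).
\]
Since $m_{i,T}$ is eventually positive for $i\notin\B$ and eventually negative for $i\in\B$, this gives both margin bounds. For $\rho<1/\gamma$, the runs with speeds $r$ and $-\gamma r$ from the proof of Theorem~\ref{t:time}(ii) exist for $r$ arbitrarily close to $\rho$. Thus neither slope can be increased. \qed

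\subsection{Proof of Corollary~\ref{c:gen}}

We use the margin bound of \citet{KP}, in the form given by \citet[Chapter 7]{MRT}. For fixed $\vartheta>0$, with probability at least $1-\delta$, every $f$ in the convex hull of $\mathcal H$ satisfies
\[
L(f)\le\frac1n\#\{i:Y_if(X_i)<\vartheta\}+\frac{2\mathfrak R_n}{\vartheta}+\sqrt{\frac{\log(1/\delta)}{2n}} .
\]
Apply it with $\vartheta=\rho/2$ and $f=F_T/S_T$. By Theorem~\ref{t:time}(i), the first term vanishes when $S_T\ge2\Sigma_n^+$. By Theorem~\ref{t:gap}, it equals $|\B|/n$ for all large $T$. \qed

\begin{thebibliography}{99}
\small
\bibitem[Breiman(2004)]{Breiman} Breiman, L. (2004). Population theory for boosting ensembles. \emph{Ann. Statist.} 32, 1--11.
\bibitem[Duffy and Helmbold(1999)]{DH} Duffy, N. and Helmbold, D. (1999). Potential boosters? \emph{Advances in Neural Information Processing Systems} 12, 258--264.
\bibitem[Freund and Schapire(1997)]{FS} Freund, Y. and Schapire, R. (1997). A decision-theoretic generalization of on-line learning and an application to boosting. \emph{J. Comput. System Sci.} 55, 119--139.
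\bibitem[Koltchinskii and Panchenko(2002)]{KP} Koltchinskii, V. and Panchenko, D. (2002). Empirical margin distributions and bounding the generalization error of combined classifiers. \emph{Ann. Statist.} 30, 1--50.
\bibitem[Li and Bradic(2015)]{LB} Li, A. H. and Bradic, J. (2015). Boosting in the presence of outliers: adaptive classification with non-convex loss functions. arXiv:1510.01064. Journal version: \emph{J. Amer. Statist. Assoc.} 113 (2018), 660--674.
\bibitem[Long and Servedio(2010)]{LS} Long, P. and Servedio, R. (2010). Random classification noise defeats all convex potential boosters. \emph{Mach. Learn.} 78, 287--304.
\bibitem[Masnadi-Shirazi and Vasconcelos(2008)]{MV} Masnadi-Shirazi, H. and Vasconcelos, N. (2008). On the design of loss functions for classification: theory, robustness to outliers, and SavageBoost. \emph{Advances in Neural Information Processing Systems} 21, 1049--1056.
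\bibitem[Mason et al.(1999)]{Mason} Mason, L., Baxter, J., Bartlett, P. and Frean, M. (1999). Boosting algorithms as gradient descent. \emph{Advances in Neural Information Processing Systems} 12.
\bibitem[Mohri et al.(2018)]{MRT} Mohri, M., Rostamizadeh, A. and Talwalkar, A. (2018). \emph{Foundations of Machine Learning}, 2nd ed. MIT Press.
\bibitem[Mukherjee et al.(2013)]{MRS} Mukherjee, I., Rudin, C. and Schapire, R. (2013). The rate of convergence of AdaBoost. \emph{J. Mach. Learn. Res.} 14, 2315--2347.
\bibitem[Nock and Mansour(2024)]{NM} Nock, R. and Mansour, Y. (2024). How to boost any loss function. arXiv:2407.02279.
\bibitem[Rudin et al.(2007)]{RSD} Rudin, C., Schapire, R. and Daubechies, I. (2007). Analysis of boosting algorithms using the smooth margin function. \emph{Ann. Statist.} 35, 2723--2768.
\bibitem[Soudry et al.(2018)]{Soudry} Soudry, D., Hoffer, E., Nacson, M. S., Gunasekar, S. and Srebro, N. (2018). The implicit bias of gradient descent on separable data. \emph{J. Mach. Learn. Res.} 19. arXiv:1710.10345.
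\bibitem[Telgarsky(2012)]{Tel} Telgarsky, M. (2012). A primal-dual convergence analysis of boosting. \emph{J. Mach. Learn. Res.} 13, 561--606.
\bibitem[Zhang and Yu(2005)]{ZY} Zhang, T. and Yu, B. (2005). Boosting with early stopping: convergence and consistency. \emph{Ann. Statist.} 33, 1538--1579.
\bibitem[Zozoulenko et al.(2026)]{Zoz} Zozoulenko, N., Falkowski, D., Cass, T. and Gonon, L. (2026). Gradient regularized Newton boosting trees with global convergence. arXiv:2605.00581.
\end{thebibliography}

\end{document}
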